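# Tight Bounds on the Loss from Approximate Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each backup of a dynamic programming algorithm errs by $\epsilon$, and let $H=1/(1-\gamma)$. The resulting value function errs by up to $\epsilon H$, and the bound of Singh and Yee (1994) charges a second factor of $H$ for acting greedily on it. This note determines when the second factor is really paid. Our main theorem shows that it disappears, up to logarithms, for Markov decision processes whose values are moved part of the way toward independent, identically distributed backups of a natural kind. The errors may be biased and arbitrarily correlated across states, and the step size may be as large as $1/2$. Partial steps alone, or independence alone, leave a loss of order $\epsilon H^{3/2}$. In two-player games the two together leave $\epsilon H^{5/4}$. All of these exponents are shown to be exact.

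**Keywords:** Reinforcement learning, approximate dynamic programming, function approximation, Markov games, performance loss

## 1. Introduction

Learning methods based on *dynamic programming* (DP) seldom compute a backup exactly: expectations are sampled, and the results are fitted by a function approximator. If each backup errs by $\epsilon$, the value function ends within $\epsilon H$ of optimal, where $H=1/(1-\gamma)$ is the effective horizon. Singh and Yee (1994), sharpening a result of Bertsekas (1987), showed that a greedy policy turns a value error into a loss at most $2H$ times as large. The product, of order $\epsilon H^2$, is the standard guarantee for approximate value iteration (Bertsekas & Tsitsiklis, 1996; Munos & Szepesvári, 2008), and it can be attained (Scherrer & Lesner, 2012).

In the example that attains it, an adversary times the errors and each backup overwrites the old values. Many learning systems differ in both respects. They apply the same randomized procedure to fresh data at every iteration, and they move their values only part of the way toward the result (e.g., Watkins, 1989; Lillicrap et al., 2016). Do such systems pay the second factor of $H$?

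This note shows that they do not when the task is a *Markov decision process* (MDP) and the approximate backups retain the monotonicity, convexity and contraction of the exact one. It also finds what is paid when either feature is removed, or when the task has an opponent. Table 1 gives the results.

| | arbitrary errors | i.i.d. backups, games | i.i.d. convex backups, MDPs |
|---|---|---|---|
| full steps | $\epsilon H^{2}$ | $\epsilon H^{3/2}$ | $\epsilon H^{3/2}$ |
| half steps | $\epsilon H^{3/2}$ | $\epsilon H^{5/4}$ | $\epsilon H$ |

*Table 1.* Worst-case loss of the greedy policy, up to logarithmic factors. The value error is at most $\epsilon H$ in every case. The last two entries of the second row are the main results.

A loss linear in $H$ has previously been obtained by changing the output or the objective: by cycling through past greedy policies (Scherrer & Lesner, 2012), by regularizing the policy updates (Vieillard et al., 2020), or by minimizing Bellman errors directly (Xie & Jiang, 2020). It is also immediate when the iterates converge, as they do for a fixed averager and fixed data (Gordon, 1995). The iterates studied here need not converge, and the output is the ordinary greedy policy of the last one.

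The closest earlier results concern averaged iterations of nonexpansive maps (Baillon & Bruck, 1996; Cominetti et al., 2014). Bravo et al. (2019) allow errors in such iterations, and the upper bound for half steps with arbitrary errors is essentially theirs. Bravo and Cominetti (2024) treat martingale noise by using small steps to reduce it to a small arbitrary error, and a recent analysis of average-reward Q-learning builds on that reduction (arXiv:2612.38720). Our theorem exploits the randomness that remains, and gains a further factor of $\sqrt H$. For tabular Q-learning, Li et al. (2024) give sharp bounds on the value error, which is the first of the two factors.

## 2. Problem statement and theorems

A *task* has finite state and action sets and a discount factor $\gamma\in[0,1)$. In state $x$ the agent selects an action $a$, and an opponent then selects a reply $b$. The *entry* $z=(x,a,b)$ determines a real payoff $R(z)$ and transition probabilities $P_{zy}$. The task is an MDP if the opponent always has a single reply, and a *game* in general. For a table $Q$ indexed by the entries, let

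$$V_Q(x)=\max_a\min_b Q(x,a,b),\qquad (TQ)(z)=R(z)+\gamma\sum_y P_{zy}V_Q(y).$$

The backup $T$ is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point is $Q^*$, and $V^*=V_{Q^*}$. A *greedy policy* $\pi$ for $Q$ selects an action attaining $V_Q(x)$, with ties broken arbitrarily. Its *loss* is $L_Q=\max_x[V^*(x)-V_\pi(x)]$, where $V_\pi$ is the value of $\pi$ against a best opponent.

Starting from a fixed $Q_0$, we apply approximate backups $T_1,T_2,\dots$ with step size $\alpha$:

$$Q_t=(1-\alpha)Q_{t-1}+\alpha T_tQ_{t-1},\qquad e_t=T_tQ_{t-1}-TQ_{t-1}.\tag{1}$$

Write $L_t=L_{Q_t}$, $D=\|Q_0-Q^*\|$ and $\rho=1-\alpha/H$. Let $d$ be the number of entries, fix any $k\ge\max(2,\ln d)$, and put $\|Y\|_k=(E\|Y\|^k)^{1/k}$. We assume throughout that

$$\|e_t\|_k\le\epsilon\quad\text{for all }t.$$

With no further assumption the errors are called *arbitrary*. The backups are *i.i.d.* if the $T_t$ are independent, identically distributed random $\gamma$-contractions. They are *convex* if, in addition, every coordinate of $T_tQ$ is a nondecreasing convex function of $Q$. For example, adding i.i.d. vectors to the exact backup of an MDP gives i.i.d. convex backups. We do not assume that $ET_t=T$. The letters $c$ and $C$ denote positive absolute constants, and inequalities between vectors hold entrywise.

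Three standard facts will be used. The first is the residual bound of Williams and Baird (1993):

$$L_Q\le 2H\,\|TQ-Q\|.\tag{2}$$

It holds because the backup with the agent's actions fixed to $\pi$ agrees with $T$ at $Q$, so that $Q$ lies within $H\|TQ-Q\|$ of both fixed points. The second follows from (1) by induction:

$$\|Q_t-Q^*\|_k\le\rho^tD+\epsilon H.\tag{3}$$

The third holds for i.i.d. backups, $\alpha\in\{1/2,1\}$ and $n\le t$:

$$\big\|Q_t-E[Q_t\mid Q_{t-n}]\big\|_k\le 6\epsilon\sqrt{k\min(n,2H)}.\tag{4}$$

To see this, reveal the last $n$ backups one at a time. Replacing $T_u$ by an independent copy changes $Q_t$ by at most $2\epsilon\rho^{t-u}$ in $\|\cdot\|_k$, which bounds the corresponding martingale difference. Real martingale differences satisfy $\|\sum_u Y_u\|_k^2\le(k-1)\sum_u\|Y_u\|_k^2$ (Rio, 2009). Taking the maximum over entries costs a factor $d^{1/k}\le e$.

**THEOREM 1.** *Consider an MDP with i.i.d. convex backups and a step size $0<\alpha\le1/2$. Let $\lambda=\ln(2H/\alpha)$. Then for all $t\ge C(H/\alpha)\big(\lambda+\ln(1+D/\epsilon)\big)$,*

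$$\|TQ_t-Q_t\|_k\le C\epsilon\,\lambda^2(\sqrt k+\lambda)\qquad\text{and}\qquad\|L_t\|_k\le C\,\epsilon H\,\lambda^2(\sqrt k+\lambda).$$

(*Cf. Singh & Yee,* 1994, *Corollary* 2, *which with* (3) *gives order $\epsilon H^2$.*)

By Markov's inequality, $L_t$ is at most $e$ times this bound with probability at least $1-e^{-k}$.

**Proof:** We regard a half step as a backup performed on the toss of a coin. Deleting backups, or inserting fresh ones, has the effect of biasing the coins. An edited sequence is still i.i.d., so by (4) it produces nearly the same result. Convexity turns this insensitivity to bias into a bound on the speed of the iterates.

*Step 1: Reduction.* By (2) it suffices to bound the residual, and for this we use only that $T$ is a contraction. A step of size $\alpha$ toward $T_t$ is a half step toward $(1-2\alpha)I+2\alpha T_t$. Making this substitution in both $T_t$ and $T$ preserves the hypotheses, replaces $H$ by $H/(2\alpha)$, and multiplies both the errors and the residual by $2\alpha$. We may therefore take $\alpha=1/2$.

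Let $s_t=\|Q_t-Q_{t-1}\|_k$. Because $TQ_t-Q_t=2(Q_{t+1}-Q_t)-e_{t+1}$, it suffices to bound $s_t$.

Let $\ell\ge4$ be an even integer, to be chosen later. Let $M=2^J\ell$, where $J\ge0$ is the least integer for which $M\ge16H$. Thus $J\le C\lambda$. Fix $t\ge M$ and put $S=\max_{t-M<u\le t}s_u$. In this proof, $O(a)$ denotes a random quantity whose norm $\|\cdot\|_k$ is at most $Ca$.

A *run* is any sequence produced from $Q_0$ by independent backups with the given distribution. All runs have the same law. Deleting backups at fixed positions, or inserting independent copies at fixed positions, turns a run into another run.

*Step 2: Coin tosses.* Index the iterates and backups by age:

$$q_i=Q_{t-i},\qquad B_i=T_{t+1-i},\qquad K_i=\tfrac12(I+B_i),\qquad f_i=q_{i-1}-q_i .$$

Thus $q_{i-1}=K_iq_i$. Taking a subgradient of each coordinate of $B_i$ at $q_i$ gives an affine map

$$A_iy=B_iq_i+\Gamma_i(y-q_i),\qquad\text{with }A_iy\le B_iy\text{ for all }y.$$

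The matrix $\Gamma_i$ is nonnegative, and its row sums are at most $\gamma$. Hence compositions and averages of the $A_i$ are monotone, affine and nonexpansive.

For a word $b\in\{0,1\}^n$ with $n\le M$, let $A^b=A_1^{b_1}\circ\cdots\circ A_n^{b_n}$, where $A_i^0=I$, and let $\chi_i=2b_i-1$. Brackets $\langle\cdot\rangle$ denote the average over uniformly distributed $b$, with the backups held fixed. Since $A_i^{b_i}q_i=q_{i-1}+\chi_if_i$, telescoping gives

$$G(b):=A^bq_n=q_0+\sum_{i=1}^n\chi_i\,\Gamma_1^{b_1}\cdots\Gamma_{i-1}^{b_{i-1}}f_i.\tag{5}$$

The terms of this sum are martingale differences in $b$. Define

$$g_i=\langle\chi_iG\rangle=\frac{I+\Gamma_1}2\cdots\frac{I+\Gamma_{i-1}}2\,f_i,\qquad a_m=\frac1m\sum_{i=1}^mg_i .$$

These do not depend on $n$. Because $\|g_i\|\le\rho^{i-1}\|f_i\|$,

$$\|a_M\|_k\le 2HS/M\le S/8.\tag{6}$$

*Step 3: Editing one block.* Consider a block of $\ell$ consecutive ages, relabeled $1,\dots,\ell$ within this step. Since $K_i\ge(I+A_i)/2$, every vector $y$ satisfies

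$$K_1\cdots K_\ell\,y\ge\langle A^by\rangle,\qquad K_1\cdots K_{j-1}K_{j+1}\cdots K_\ell\,y\ge\langle(1-\chi_j)A^by\rangle.\tag{7}$$

Averaged over the deleted position $j$, the density $1-\chi_j$ becomes $1-\sigma/\ell$, where $\sigma=\sum_{i\le\ell}\chi_i$.

We now show that an insertion produces nearly the opposite bias. Let $\tau$ be the position of the $(\ell/2)$-th zero of $b$, or $\ell$ if there is none, and let $\sigma'=\sum_{i\le\tau}\chi_i$. Within this step, let $B_{\ell+1}$ denote a fresh backup. Set $y_{\ell+1}=y$ and $y_{i-1}=K_iy_i$. We claim that

$$K_1\cdots K_\ell K_{\ell+1}\,y\ge\langle(1+\sigma'/\ell)A^by\rangle-\eta\mathbf 1,\tag{8}$$

where

$$\eta=\frac12\sum_{i=2}^{\ell+1}\|B_iy_i-B_{i-1}y_i\|+\frac{\|y_\ell-y_{\ell+1}\|}{2\sqrt\ell}.$$

Draw $h$ uniformly from $\{1,\dots,\ell/2\}$. Toss fair coins and copy the outcomes into a word, skipping the $h$-th zero, until the word has $\ell$ letters. This takes $\ell+1$ tosses if a skip occurs and $\ell$ tosses otherwise.

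To find the law of the word, fix $b$ and let $\nu$ be the number of zeros among its first $\tau$ letters. The word $b$ can arise with a skip at toss $i$ exactly when $i\le\tau$, and each such $i$ determines $h$ and all the tosses. It can arise with no skip for exactly $\ell/2-\nu$ values of $h$. Its probability is therefore

$$\frac2\ell\left[\tau2^{-\ell-1}+(\ell/2-\nu)2^{-\ell}\right]=2^{-\ell}\Big(1+\frac{\tau-2\nu}\ell\Big)=2^{-\ell}\Big(1+\frac{\sigma'}\ell\Big).$$

Also $\ell-2\nu=\max(\sigma,0)$, whose average is at most $\sqrt\ell/2$. So the probability of no skip is at most $1/(2\sqrt\ell)$. Since $\langle\sigma'\rangle=0$, we also have $\langle\ell-\tau\rangle=\langle\ell-2\nu\rangle\le\sqrt\ell/2$.

Let $w(i)$ be the word written after $i$ tosses, and let $U_i=A^{w(i)}y_i$. A zero acts as the identity, whether or not it is skipped. Given $h$ and the earlier tosses, the mean of $U_i$ is therefore

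$$A^{w(i-1)}\big(\tfrac12y_i+\tfrac12A_jy_i\big),$$

where $j=i$ if no skip has yet occurred and $j=i-1$ otherwise. Because $A_j\le B_j$, this mean is at most $U_{i-1}+\frac12\|B_iy_i-B_jy_i\|\mathbf 1$. Sum over the tosses, and replace $y_\ell$ by $y_{\ell+1}$ on the event of no skip. This proves (8).

Whenever we use (8), $y$ will be an iterate of a run and will be independent of the block's backups. Then $B_i$ and $B_{i-1}$ are each independent of $y_i$, so each errs at $y_i$ by at most $\epsilon$ in $\|\cdot\|_k$. Moreover, $y_\ell-y_{\ell+1}$ will be an increment of that run at a time in $(t-M,t]$. Hence

$$\eta=O\big(\ell\epsilon+S/\sqrt\ell\big).\tag{9}$$

Finally, the event $\{i>\tau\}$ depends only on letters before the $i$-th. By (5), it follows that $\|\langle(\sigma-\sigma')G\rangle\|\le\sum_i\langle 1_{i>\tau}\rangle\|f_i\|$, the sum running over the block. Thus

$$\langle\sigma'G\rangle=\langle\sigma G\rangle+O(S\sqrt\ell).\tag{10}$$

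*Step 4: The increments are controlled by $a_\ell$.* Apply Step 3 to the youngest block, with $y=q_\ell$. Any continuation of the run from $q_\ell$ for at most $\ell+1$ steps stays within $O(\ell\epsilon)$ of the error-free continuation. So the block with one deletion produces $Q_{t-1}+O(\ell\epsilon)$, and the block with one insertion produces $Q_{t+1}+O(\ell\epsilon)$. Since $\langle\sigma G\rangle/\ell=a_\ell$, relations (7)–(10) give

$$Q_t-Q_{t-1}\le a_\ell+O(\ell\epsilon),\qquad Q_{t+1}-Q_t\ge a_\ell+O\big(\ell\epsilon+S/\sqrt\ell\big).\tag{11}$$

*Step 5: Doubling the window.* Let $m=N\ell$ for an integer $N$, with $2m\le M$. We show that

$$\|a_m-a_{2m}\|_k\le C\big(\epsilon\sqrt{k\ell}+\epsilon\ell+S/\sqrt\ell\big).\tag{12}$$

Divide the ages $1,\dots,2m$ into $2N$ blocks, and pair block $r$ with block $r+N$. Select each pair independently with probability $N^{-1/2}$. For each selected pair, make an insertion in block $r$ and a deletion at a uniformly random position in block $r+N$. This pattern of edits is independent of the backups. Let $q'$ be the result of applying the edited sequence to $q_{2m}$.

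For every fixed pattern, the edited sequence consists of $2m$ i.i.d. backups. So $q'$ and $q_0$ have the same conditional law given $q_{2m}$, and (4) gives

$$q'=q_0+O(\epsilon\sqrt{km}).$$

On the other hand, we can chain (7) and (8) across the blocks, because the lower bounds are monotone, affine and nonexpansive. This shows that $q'$ is at least the average of $G$ against the product of the block densities, less one term $\eta$ for each insertion. There are $\sqrt N$ insertions on average. Averaging over patterns, with (9) and Minkowski's inequality, gives

$$\langle\mu G\rangle-q_0\le O\Big(\sqrt N\big(\epsilon\sqrt{k\ell}+\epsilon\ell+S/\sqrt\ell\big)\Big),\tag{13}$$

where

$$\mu=\prod_{r=1}^N\Big(1+\frac{Y_r}{\sqrt N}\Big),\qquad Y_r=\Big(1+\frac{\sigma'_r}\ell\Big)\Big(1-\frac{\sigma_{r+N}}\ell\Big)-1 .$$

The $Y_r$ are independent, with mean zero and $\langle Y_r^2\rangle\le3/\ell$. Expand the product as

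$$\mu=1+\frac1{\ell\sqrt N}\sum_r(\sigma'_r-\sigma_{r+N})+\Xi .$$

The remainder $\Xi$ has mean zero and consists of two parts. The first is $-\ell^{-2}N^{-1/2}\sum_r\sigma'_r\sigma_{r+N}$, whose mean square is at most $\ell^{-2}$. The second collects the products of two or more $Y_r$, and its mean square is at most $e^{3/\ell}-1-3/\ell\le9\ell^{-2}$. By (5) and the Cauchy–Schwarz inequality,

$$\|\langle\Xi G\rangle\|\le\frac4\ell\Big(\sum_{i\le2m}\|f_i\|^2\Big)^{1/2}=O\big(\sqrt N\,S/\sqrt\ell\big).$$

By (10), the linear term of $\mu$ contributes

$$\frac1{\ell\sqrt N}\Big(\sum_{i\le m}g_i-\sum_{m<i\le2m}g_i\Big)+O\big(\sqrt N\,S/\sqrt\ell\big)=2\sqrt N\,(a_m-a_{2m})+O\big(\sqrt N\,S/\sqrt\ell\big).$$

Substituting into (13) and dividing by $2\sqrt N$ bounds $a_m-a_{2m}$ from above. Making the deletions in the younger half and the insertions in the older half bounds it from below. This proves (12).

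*Step 6: Conclusion.* Sum (12) over $m=\ell,2\ell,\dots,M/2$ and add (6) to obtain a bound on $\|a_\ell\|_k$. Then use the first inequality of (11) at time $t$ and the second at time $t-1$. For $t>M$, with $S'=\max_{t-M\le u\le t}s_u$, this gives

$$s_t\le S'/4+C\lambda\big(\epsilon\sqrt{k\ell}+\epsilon\ell+S'/\sqrt\ell\big).$$

Choose $\ell$ of order $\lambda^2$, large enough that the total coefficient of $S'$ is at most $1/2$. Then $M\le CH$ and

$$s_t\le S'/2+\Lambda,\qquad \Lambda=C\epsilon\lambda^2(\sqrt k+\lambda).$$

The excess of $s_t$ over $2\Lambda$ therefore halves every $M$ steps. By (3) it is initially at most $2(D+\epsilon H)$, and the theorem follows. ■

We next apply the theorem, and then settle the other entries of Table 1.

**Function approximation.** Suppose that each iteration draws a fresh batch of transitions from a fixed distribution, with payoffs $r_i$ and successor states $y_i$, and fits them by an *averager* (Gordon, 1995):

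$$(T_tQ)(z)=\sum_iw_i(z)\,[\,r_i+\gamma V_Q(y_i)\,].$$

The weights are nonnegative and sum to at most one. They may depend on the batch and on a fresh random seed, but not on $Q$. Nearest neighbors, kernel smoothing, state aggregation and totally randomized trees (Ernst et al., 2005) have this form, as do sampled lookup tables (Haskell et al., 2016).

**COROLLARY 1.** *In an MDP, fitted value iteration with an averager, fresh batches and $\alpha\le1/2$ satisfies the bounds of Theorem 1.*

**Proof:** In an MDP, $V_Q(y)$ is a maximum of coordinates of $Q$. Hence the backups are i.i.d. and convex. ■

Other fitting methods are covered if their errors depend weakly on the target. Write $e_t(Q)=T_tQ-TQ$.

**COROLLARY 2.** *In an MDP, let the $T_t$ be any independent, identically distributed maps, and let $\alpha\le1/2$. In place of the standing assumption on the errors, suppose that $\|e_t(Q^*)\|_k\le\epsilon$ and that $\|e_t(Q)-e_t(Q^*)\|_k\le\|Q-Q^*\|/(2H^2)$ for every fixed $Q$. Then $\limsup_t\|L_t\|_k\le C\epsilon H\lambda^2(\sqrt k+\lambda)$.*

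**Proof:** The induction behind (3) gives $\limsup_t\|Q_t-Q^*\|_k\le2\epsilon H$. Let $Q'_t$ be produced by the backups $Q\mapsto TQ+e_t(Q^*)$, to which Theorem 1 applies. In the limit, the errors of the two iterations differ by at most $\epsilon/H$. So their iterates differ by at most $\epsilon$, and their residuals by at most $2\epsilon$. Now apply (2). ■

**Arbitrary errors, full steps, and games.** The remaining upper bounds need no convexity. Their proof compares pairs of iterates, in the manner of Baillon and Bruck (1996) and Bravo et al. (2019).

**THEOREM 2.** *In any task, $\limsup_t\|L_t\|_k$ is at most*

- *$C\epsilon H^2$ for $\alpha=1$, and $C\epsilon H^{3/2}$ for $\alpha=1/2$, if the errors are arbitrary;*
- *$C\epsilon k^{1/2}H^{3/2}$ for $\alpha=1$, and $C\epsilon k^{1/4}H^{5/4}$ for $\alpha=1/2$, if the backups are i.i.d.*

**Proof:** Let $\delta(h)=\limsup_t\|Q_{t+h}-Q_t\|_k$. By (1) and (2), the quantity to be bounded is at most $2H(\delta(1)/\alpha+\epsilon)$.

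For arbitrary errors, (3) gives $\delta(h)\le\Omega$ for all $h$, with $\Omega=2\epsilon H$. For i.i.d. backups, applying the same $t$ fresh backups to $Q_h$ and to $Q_0$ shows that $\|EQ_{t+h}-EQ_t\|\le\rho^tE\|Q_h-Q_0\|$, which tends to zero. So (4) allows $\Omega=12\epsilon\sqrt{2kH}$. This proves both claims for $\alpha=1$.

For $\alpha=1/2$,

$$Q_t=2^{-t}Q_0+\sum_{j=1}^t2^{-j}(TQ_{t-j}+e_{t-j+1}).$$

Compare this expansion with that of $Q_{t+h}$. Match weight $1/4$ of the term $j=1$ in each expansion with the term $j=2$ in the other, and match the remaining weight at equal $j$. Since $T$ is nonexpansive, for $h\ge1$ we obtain

$$\delta(h)\le\tfrac14\delta(h+1)+\tfrac14\delta(h-1)+\tfrac12\delta(h)+2\epsilon .$$

The second differences of $\delta$ are thus at least $-8\epsilon$, and $\delta(0)=0$. Hence $\Omega\ge\delta(h)\ge h\delta(1)-4\epsilon h(h-1)$. Taking $h=\lceil\sqrt{\Omega/\epsilon}\,\rceil$ yields $\delta(1)\le5\sqrt{\epsilon\Omega}$, which gives both remaining claims. ■

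**Attaining the bounds.** No exponent in Table 1 can be lowered, even when the errors do not depend on the iterates.

**THEOREM 3.** *Fix an entry of Table 1, any $\epsilon>0$, and any sufficiently large $H$. There are a task with $\ln d\le C\ln^2H$ and backups $T_tQ=TQ+e_t$ of the stated kind, with $\|e_t\|\le\epsilon$ surely, for which the following holds. For every $Q_0$ and all large $t$, with probability at least $c$, the loss $L_t$ is at least $c$ times that entry. For the entry $\epsilon H^{5/4}$ the lower bound is $c\,\epsilon H^{5/4}/\ln^2H$. In every other case the task is an MDP.*

**Proof:** Payoffs and errors can be scaled together, so we may take $\epsilon$ to be any convenient constant. We define the errors for all integers $t$ and study the unique bounded solution of (1) on the integers. The iteration from any $Q_0$ approaches this solution at the rate $\rho^t$.

For the entry $\epsilon H$, take one state with two self-loops, payoffs $0$ and $-\epsilon$, and constant errors $-\epsilon$ and $\epsilon$. The second action is greedy, and it loses $\epsilon H$.

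*Waiting states.* The other examples convert a falling value into a loss. Given a state $x$, write $V_t(x)=V_{Q_t}(x)$ and

$$F_t(x)=\sum_{j\ge0}(1-\alpha)^j\,[V_{t-j-1}(x)-V_{t-j}(x)].$$

Add a copy of $x$ with the same actions, successors and errors. Give the copy one further action, *wait*, which is an error-free self-loop with payoff $(1-\gamma)V^*(x)-g$ for some $g>0$. A policy that waits loses $gH$.

Let $\Delta_t$ be the estimated value of waiting minus $V_t(x)$. Because $|V_t(x)-V^*(x)|\le\epsilon H$, the update (1) gives

$$\Delta_t\ge(1-\alpha)\Delta_{t-1}+V_{t-1}(x)-V_t(x)-\alpha(g+\epsilon).$$

Hence $\Delta_t\ge F_t(x)-g-\epsilon$. We add such a copy of every state. For $g\ge2\epsilon$, the loss is then at least $gH$ whenever $\max_xF_t(x)\ge2g$, and waiting is preferred by a margin of at least $\epsilon$. It remains to make $F_t$ large.

*Full steps.* Take two states $x\in\{0,1\}$ that lead to each other with zero payoff. The errors $(-1)^{t+x}$ give $V_t(x)=(-1)^{t+x}H$, so that $\max_xF_t(x)=2H$.

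Now let $\xi_t$ be independent fair signs. The errors $(-1)^x\xi_t$ give $V_t(x)=(-1)^x\sum_{i\ge0}(-\gamma)^i\xi_{t-i}$. Here $F_t(0)=-F_t(1)$ is a weighted sum of signs with variance at least $H/2$. By the Paley–Zygmund inequality, $\max_xF_t(x)\ge c\sqrt H$ with probability at least $c$.

*Half steps with arbitrary errors.* Let $N\ge3$, $\theta=2\pi/N$ and $|\varphi|\le\pi$. If $V_t(x)=\operatorname{Re}(we^{\mathrm i(\theta x+\varphi t)})$ on $\mathbb Z_N$, then $F_t$ is the same wave with $w$ multiplied by $(e^{-\mathrm i\varphi}-1)/(1-e^{-\mathrm i\varphi}/2)$. Thus

$$\max_xF_t(x)\ge c\,|w|\,|\varphi|.\tag{14}$$

Take the cycle $x\to x-1$ with $N=\lceil\sqrt H\rceil$ and zero payoffs. Let $\zeta=(1+\gamma e^{-\mathrm i\theta})/2$ and $\varphi=\arg\zeta$. Then $1-|\zeta|\le C/H$ and $|\varphi|\ge c/\sqrt H$. The errors $\cos(\theta x+\varphi t)$ produce a wave with $w=1/(2-2|\zeta|)\ge cH$. So (14) gives $\max_xF_t(x)\ge c\sqrt H$.

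*Half steps in a game.* Half steps damp short waves because they mix values of different ages. We construct a game in which the agent reports the age, which cancels the damping, and the opponent keeps the report honest by naming a slope. The device of a player who names a slope is borrowed from Kohn and Serfaty (2010).

Let $m=\lceil10\log_2H\rceil$ and $W=C_0\sqrt{H\ln H}$, with $C_0$ a large constant. Let $N$ be the least integer for which $\theta=2\pi/N$ satisfies

$$r:=W\theta^2m^2+4\theta m^2\le\frac1{8(m+1)}.$$

Then $\theta\ge cH^{-1/4}/\ln^2H$. A *price* is a multiple of $\theta$ in $[-\theta W,\theta W]$. A *list* is a sequence $s=(s_0,\dots,s_m)$ of distinct symbols from an alphabet of size $\lceil H^{11}\rceil$.

A state is a triple $(x,p,s)$ consisting of $x\in\mathbb Z_N$, a price and a list. The agent selects $j\in\{1,\dots,m\}$ and a list $s'$, and the opponent replies with a price $p'$. The payoff is $p(j-2)$, and the next state is $(x-j,p',s')$. At each time, draw an independent fair sign $\xi_t$ and an independent uniform symbol $\omega_t$. The error on this entry is

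$$\xi_t\cos\big(\theta(x-j)\big)+1[\omega_t=s_j]+\frac1{m+1}\sum_{i=0}^m\sum_{n=0}^i1[\omega_t=s'_n].$$

For each $x\in\mathbb Z_N$ we also add a state $[x]$. There the agent selects only $s'$, the opponent replies with $p'$, the payoff is zero, and the next state is $(x,p',s')$. Its error is the above with $j=0$ and the middle term omitted. The errors are i.i.d. over time and bounded by $3$, and $\ln d\le C\ln^2H$.

Define the running averages

$$\bar\xi_t=\sum_{n\ge0}2^{-n-1}\xi_{t-n},\qquad v_t(\omega)=\sum_{n\ge0}2^{-n-1}1[\omega_{t-n}=\omega],\qquad \beta_t(s)=\frac1{m+1}\sum_{i=0}^m\sum_{n=0}^iv_t(s_n).$$

Unrolling (1) shows that $U_t(x)=V_t([x])$ satisfies

$$U_t(x)=\bar\xi_t\cos\theta x+\max_s\min_p\Big\{\beta_t(s)+\gamma\sum_{n\ge1}2^{-n}\max_j\big[p(j-2)+v_{t-n}(s_j)+U_{t-n}(x-j)\big]\Big\}.\tag{15}$$

We compare $U_t$ with the outcome of honest play, in which $s_n=\omega_{t-n}$ and $j=n$. Let $\mu_t$ be the bounded solution of $\mu_{t+1}=\rho\mu_t+\frac12e^{\mathrm i\theta t}\bar\xi_t$, and set

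$$w_t=e^{\mathrm i\theta t}\bar\xi_t+\gamma\mu_t,\qquad u_t(x)=\operatorname{Re}\big(w_te^{\mathrm i\theta(x-t)}\big).$$

Then $\mu_{t+1}=(\mu_t+w_t)/2$, so $\mu_t=\sum_{n\ge1}2^{-n}w_{t-n}$. Consequently,

$$u_t(x)=\bar\xi_t\cos\theta x+\gamma\sum_{n\ge1}2^{-n}u_{t-n}(x-n).$$

We have $|\mu_t|\le H$ and $|w_{t+1}-w_t|\le3$. For $n\ge1$, the coefficient of $\xi_{t-n}$ in $\mu_t$ has modulus $\frac14\rho^{n-1}\big|\sum_{i=0}^{n-1}(e^{\mathrm i\theta}/2\rho)^i\big|$, which lies between $c\rho^n$ and $C\rho^n$. The Paley–Zygmund and Hoeffding inequalities therefore give

$$\Pr(|w_t|\ge c\sqrt H)\ge c,\qquad\Pr(|w_t|>W)\le H^{-10}.\tag{16}$$

Let $\beta^*=\frac1{m+1}\sum_{i=0}^m\sum_{n=0}^i2^{-n-1}$ and $\bar U_t=u_t+H(\beta^*+\gamma/2)$. Since $\sum_{n\ge1}2^{-n}(n-2)=0$, for every $p$ we have

$$\bar U_t(x)=\bar\xi_t\cos\theta x+\beta^*+\gamma\sum_{n\ge1}2^{-n}\big[p(n-2)+\tfrac12+\bar U_{t-n}(x-n)\big].\tag{17}$$

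Call $t$ *good* if $|w_t|\le W$ and $\omega_t,\dots,\omega_{t-2m}$ are distinct. This fails with probability at most $2H^{-10}$. We claim that, at a good time, $\bar U$ satisfies (15) up to $CH^{-9}$. The terms with $n>m$, and the symbols older than $t-2m$, contribute at most $CH2^{-m}\le CH^{-9}$, so we may ignore them.

By (17), honest play attains $\bar U_t(x)$ against every price. For the reverse inequality, fix any list $s$, and let the opponent choose a price $p$ within $\theta$ of $-\theta\operatorname{Im}(w_te^{\mathrm i\theta(x-t)})$. Taylor's formula and the bound $|w_{t-n}-w_t|\le3m$ give

$$\big|\,p(j-n)+u_{t-n}(x-j)-u_{t-n}(x-n)\,\big|\le r\qquad(1\le j,n\le m).$$

Let $h$ be the first index at which $s_h\ne\omega_{t-h}$, or $m+1$ if there is none.

- For $n<h$, a report $j\ne n$ lowers $v_{t-n}(s_j)$ from $1/2$ to at most $1/4$ and gains at most $r$. So $j=n$ is best.
- For $h\le n\le m$, any report exceeds the bracket in (17) by at most $r$. The total gain from these terms is at most $r2^{1-h}$.
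- If $h\le m$, then $\beta_t(s)\le\beta^*-2^{-h-2}/(m+1)$. This is because no prefix of a list scores more than the honest prefix of the same length, and the prefix ending at $h$ scores at least $2^{-h-2}$ less.

By the choice of $r$, the last deficit outweighs the gain. This proves the claim.

At other times, $\bar U$ satisfies (15) up to $CH$. The pair $(U_t,\bar U_t)$ is stationary, so (15) gives

$$E\|U_t-\bar U_t\|\le\gamma E\|U_t-\bar U_t\|+CH^{-9},$$

and hence $E\|U_t-\bar U_t\|\le CH^{-8}$. Replacing $w_{t-j}$ by $w_t$ in the sum defining $F_t$ changes it by at most $C$. So (14), with $\varphi=-\theta$, and (16) show that with probability at least $c$,

$$\max_xF_t([x])\ge c\,\theta\sqrt H\ge cH^{1/4}/\ln^2H .$$

The waiting states convert this into the stated loss. ■

## 3. Discussion

The bound of Singh and Yee is sharp for a value function chosen by an adversary, but the value functions that learning produces are special. Theorem 1 guarantees a loss of about $\epsilon$ per time step, with only logarithmic dependence on the horizon and on the size of the task, if (a) the backups are drawn independently from one distribution, (b) they are convex, and (c) the steps are partial. Theorem 3 shows that dropping any one of these conditions costs a power of $H$.

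The examples locate the source of the extra loss. A large but steady value error is not amplified a second time. The damage comes from an estimate that is falling, because an action that postpones a decision is credited with an older and higher estimate. The greedy policy then waits forever. This resembles the failure to reach a goal about which Singh and Yee cautioned, and it is limited by keeping the estimates slow.

The exponent $5/4$ separates games from MDPs, although the two share the same contraction bounds and the same bound on greedy loss. It shows that no argument based only on monotonicity and contraction can prove Theorem 1. The game that attains it uses errors that are shared among entries. We do not know whether the exponent is also attained by errors that are independent across entries.

These results take the size of the backup errors as given, and they do not say how to make it small. Theorem 1 also does not cover approximators, such as general neural networks, whose errors may respond strongly to the current target. For those, half steps still improve the guarantee from $\epsilon H^2$ to $\epsilon H^{3/2}$. Whether the logarithms of the horizon in Theorem 1 can be removed remains open.
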